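# An Exact Count of Discounted Reward Channels for Memoryless Translation of Deterministic ω-Automata

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hahn et al. showed that Rabin automata have, in general, no memoryless translation to rewards under a convex aggregator. We determine what is possible when the automaton emits several rewards, or *channels*, each with its own transition-dependent discount. A translation must make the sum of the expected returns converge to the acceptance probability on every finite Markov chain. For every deterministic Muller automaton, the least number of channels is the chromatic number of a graph defined by the Möbius transform of the acceptance condition. For $k$ Rabin pairs, the worst case is exactly the central trinomial coefficient $1,3,7,19,51,\ldots$, which is $\Theta(3^k/\sqrt k)$.

The number does not drop if the rewards are tuned to the environment and need only select a best positional strategy. Nor does it drop if the sum is replaced by environment-independent Borel preferences that need only rank strategies correctly in the limit. Extra channels do not help, however, if every maximizer of the sum among history-dependent strategies must be optimal. For $k$ Rabin pairs we also show that error $\eta\in[2^{-k},1/3]$ takes $2^{\Theta(\sqrt{k\log(1/\eta)})}$ channels in the worst case, and that making do with $d=2^{o(k)}$ channels takes $(1+o(1))\,k\log(k/\log 2d)$ bits of deterministic memory.

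## 1 Introduction

To apply reinforcement learning (RL) to an ω-regular requirement, one runs an automaton alongside the environment and attaches rewards to its transitions. The translation is *memoryless* if it adds no states to the automaton. Such translations exist for suitable Büchi automata [10] and for deterministic parity automata [11]. Hahn, Perez, Schewe, Somenzi, Trivedi, and Wojtczak [13] showed that Rabin automata do not always have one, provided that rewards are aggregated in a *convex* way, meaning that mixtures of optimal stationary strategies are optimal.

A learner need not be confined to one reward. It can estimate several value functions on the same state space and combine them [20]. If the discounts differ, even their sum need not be convex, and the impossibility theorem does not apply. *We ask how many discounted rewards it takes to replace an acceptance condition.*

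We associate a number $\chi(\mathcal A)$ with every deterministic Muller automaton $\mathcal A$ and prove that it is the answer (Theorem 2). With $\chi(\mathcal A)$ channels, the summed value of each finite-memory strategy in a finite Markov decision process (MDP) converges to its acceptance probability. For Rabin automata, maximizing this sum over positional strategies therefore gives an optimal strategy once the hyperparameter is small enough. Fewer channels fail at this task even if they are chosen with full knowledge of the MDP. The search must be restricted: against all history-dependent strategies, extra channels do not help (Theorem 3).

Parity conditions are the case $\chi=1$. For $k$ Rabin pairs, $\chi$ can be as large as $\Theta(3^k/\sqrt k)$ (Theorem 1). We also determine how much can be saved by adding deterministic memory (Theorem 4) or tolerating error (Theorem 5).

The upper bound groups the terms of an inclusion–exclusion formula and uses the known fact that priority payoffs are limits of discounted ones [1, 9]. The main work is the lower bound. Rewards may grow without bound along a translation, so that individual channels diverge while their sum converges. We handle this cancellation by extending values to complex transition weights and averaging over a torus. The average of each channel is exactly a priority payoff.

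Sums of differently discounted rewards have been studied by Feinberg and Shwartz [8] and Pitis [19], who show that their optimal strategies need not be stationary. Miura [18] and Subramani et al. [22] study the expressive power of vector rewards in a fixed environment. Their general constructions use a dimension that grows with the environment or the set of policies. Our count depends on the automaton alone.

Section 2 fixes notation, and Sect. 3 defines and computes $\chi$. Section 4 introduces MDPs and channels. Section 5 proves the characterization and the two trade-offs, and Sect. 6 concludes.

## 2 Omega-Automata

We write $[\,\cdot\,]$ for the truth value, $0$ or $1$, of a statement. Logarithms are to base 2.

**Definition 1.** An *automaton* $\mathcal A=\langle\Sigma,Q,q_0,\delta,\alpha\rangle$ has a finite alphabet $\Sigma$, a finite state set $Q$, and a total function $\delta:Q\times\Sigma\to Q$ under which every state is reachable from $q_0$. Its set of *transitions* is $\Delta=Q\times\Sigma$. An *eventual set* is the set of transitions of a nonempty closed walk, and $\mathcal E$ is the family of eventual sets. The acceptance condition is a function $\alpha:\mathcal E\to\{0,1\}$. A word is accepted if $\alpha(E)=1$ for the set $E$ of transitions that its run takes infinitely often.

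Thus all our automata are deterministic Muller automata. Eventual sets in [13] consist of states. We use transitions because they carry the rewards; state-based acceptance is a special case. The union of two eventual sets that share a state is again an eventual set.

**Definition 2 (Acceptance Conditions).**

- A *parity* condition assigns integer priorities to transitions and accepts $E$ if its largest priority is odd.
- A *generalized co-Büchi* condition with sets $R_1,\dots,R_k\subseteq\Delta$ accepts $E$ if $E\cap R_i=\emptyset$ for some $i$.
- A *Rabin* condition with pairs $\langle R_i,G_i\rangle$, $1\le i\le k$, accepts $E$ if $E\cap R_i=\emptyset$ and $E\cap G_i\ne\emptyset$ for some $i$.
- *Generalized Büchi* and *Streett* conditions are the complements of the last two types.

Let $\mathcal R_k$ be the one-state Rabin automaton with letters $\mathsf o,\mathsf r_1,\mathsf g_1,\dots,\mathsf r_k,\mathsf g_k$ and pairs $\langle\{\mathsf r_i\},\{\mathsf g_i\}\rangle$. We identify its transitions with its letters.

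## 3 Spectra of Acceptance Conditions

By Möbius inversion in $(\mathcal E,\subseteq)$, there are unique numbers $\mu(D)$ such that

$$\alpha(E)=\sum_{D\in\mathcal E}\mu(D)\,[E\subseteq D]\qquad\text{for all }E\in\mathcal E. \tag{1}$$

**Definition 3 (Spectrum).** The *spectrum* of $\mathcal A$ is $\{D\in\mathcal E:\mu(D)\ne0\}$. Two eventual sets *cross* if they share a state and neither contains the other. We let $\chi(\mathcal A)$ be the least $d\ge1$ such that the spectrum is a union of $d$ families, none of which contains two crossing sets.

In other words, $\chi(\mathcal A)$ is the chromatic number of the crossing graph of the spectrum, taken to be 1 if the spectrum is empty.

**Definition 4 (Priority Functions).** A *priority function* is a map $E\mapsto g(\max E)$ on $\mathcal E$, where $g:\Delta\to\mathbb R$ and the maximum refers to a linear order on $\Delta$.

Equivalently, a priority function is a linear combination of indicators $[E\subseteq X]$, where $X$ ranges over a chain of subsets of $\Delta$. Indeed, every chain consists of initial segments of some linear order. Adding a constant to a priority function gives a priority function.

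**Lemma 1.** *We have $\chi(\mathcal A)\le d$ if, and only if, $\alpha$ is a sum of $d$ priority functions.*

*Proof.* Let $\mathcal L\subseteq\mathcal E$ be cross-free. The *depth* of a transition is the number of members of $\mathcal L$ that contain it. Order $\Delta$ so that transitions of smaller depth are larger. We claim that a set $D\in\mathcal L$ that contains $e=\max E$ contains all of $E$.

Otherwise, since $E$ is strongly connected, some $e'\in E\setminus D$ starts at a state of $D$. Every member of $\mathcal L$ that contains $e'$ shares that state with $D$ and is not contained in $D$. It therefore contains $D$, and hence $e$. Since $D$ contains $e$ but not $e'$, the depth of $e'$ is smaller than that of $e$. This contradicts the choice of $e$.

Consequently, $\sum_{D\in\mathcal L}\mu(D)[E\subseteq D]$ depends only on $\max E$. A partition of the spectrum into $d$ cross-free families thus splits (1) into $d$ priority functions.

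Conversely, $[E\subseteq X]=\sum_K[E\subseteq K]$, where $K$ ranges over the maximal eventual sets inside $X$. Suppose that $X\subseteq X'$, and that $K$ and $K'$ are such sets for $X$ and $X'$. If they share a state, then $K\subseteq K'$ by maximality. The expansion of a priority function in the form (1) therefore has cross-free support. By uniqueness of $\mu$, the $d$ supports cover the spectrum. □

In particular, $\chi(\mathcal A)=1$ exactly when $\alpha$ is a parity condition on the given transition structure. This is equivalent to closure under union of both the accepting and the rejecting eventual sets [6], the transition-based form of the condition in [13].

Let $w(\ell,b)$ be the largest coefficient of $(1+x+\dots+x^{\ell-1})^b$, which is its middle coefficient. The grid $\{1,\dots,\ell\}^b$, ordered coordinatewise, can be partitioned into $w(\ell,b)$ chains [3], and $w(\ell,b)\le\ell^{b-1}$. We write $T_k=w(3,k)=\Theta(3^k/\sqrt k)$ for the central trinomial coefficient.

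**Lemma 2.** *Let $\alpha=\alpha_1\vee\dots\vee\alpha_b$. Suppose that each $\alpha_i$ is a linear combination of the indicators $[E\subseteq X_{i,a}]$ for a chain $\Delta=X_{i,1}\supseteq\dots\supseteq X_{i,\ell}$. Then $\chi(\mathcal A)\le w(\ell,b)$.*

*Proof.* Expanding $1-\prod_i(1-\alpha_i)$ writes $\alpha$ as a linear combination of the indicators $[E\subseteq X_{1,a_1}\cap\dots\cap X_{b,a_b}]$. Along a chain of the grid these intersections are nested, so each chain contributes one priority function. □

**Table 1.** The largest value of $\chi$ for each type of condition. By Theorem 2, this is the number of channels that a memoryless translation needs in the worst case.

| Type | Largest $\chi$ | $k=1,\dots,5$ |
|---|---|---|
| parity | $1$ | 1, 1, 1, 1, 1 |
| generalized Büchi or co-Büchi, $k$ sets | $\binom{k}{\lceil k/2\rceil}$ | 1, 2, 3, 6, 10 |
| Rabin or Streett, $k$ pairs | $T_k$ | 1, 3, 7, 19, 51 |

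**Theorem 1.** *The entries of Table 1 are exact. In particular, $\chi(\mathcal R_k)=T_k$.*

*Proof.* By Lemma 1, complementation preserves $\chi$. A Rabin pair is the function

$$[E\subseteq\Delta\setminus R_i]-[E\subseteq\Delta\setminus(R_i\cup G_i)], \tag{2}$$

so the upper bounds follow from Lemma 2, with $\ell=3$ for Rabin conditions and $\ell=2$ for generalized co-Büchi conditions.

For $\mathcal R_k$, the expansion in Lemma 2 gives coefficient $\pm1$ to each set $\Sigma\setminus(Y_1\cup\dots\cup Y_k)$, where $Y_i\in\{\emptyset,\{\mathsf r_i\},\{\mathsf r_i,\mathsf g_i\}\}$ and not all $Y_i$ are empty. These sets are distinct, and they are eventual sets because they contain $\mathsf o$. They therefore form the spectrum. Exactly $T_k$ of them omit $k$ letters, and these cross pairwise.

For generalized co-Büchi conditions, drop the letters $\mathsf g_i$ and take $R_i=\{\mathsf r_i\}$. The sets that omit exactly $\lceil k/2\rceil$ of the $\mathsf r_i$ and nothing else belong to the spectrum and cross pairwise. □

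*Example 1.* Consider the one-state automaton over $\{\mathsf o,\mathsf r_1,\mathsf r_2\}$ that accepts if $\mathsf r_1$ or $\mathsf r_2$ occurs finitely often. Its spectrum consists of $\{\mathsf o,\mathsf r_1\}$, $\{\mathsf o,\mathsf r_2\}$, and $\{\mathsf o\}$, so $\chi=2$. A decomposition into priority functions is

$$\alpha(E)=[\mathsf r_1\notin E]+[\mathsf r_2\notin E\text{ and }\mathsf r_1\in E].$$

*Remark 1.* Every graph is a crossing graph. Take its vertices and edges as states. For each vertex $u$, introduce a letter that cyclically permutes $u$ and its incident edges and fixes all other states. Let $D_u$ be the set of transitions of this cycle. Add one more letter that makes all states reachable. The generalized co-Büchi condition $\sum_u[E\subseteq D_u]$ has the sets $D_u$ as its spectrum, and two of them cross exactly when their vertices are adjacent. Deciding whether $\chi\le3$ is therefore NP-hard. Casares [5] uses graph coloring in a similar way for the minimization of Rabin automata.

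## 4 Markov Decision Processes

An MDP has finite sets of states and actions, an initial state, a successor distribution for each state and enabled action, and a labeling $L$ of states by letters of $\Sigma$. A *Markov chain* is an MDP with one action per state. All MDPs and Markov chains in this paper are finite.

### 4.1 Strategies Against ω-Automata

In the product of an MDP with $\mathcal A$, a step from $(s,q)$ uses the automaton transition $(q,L(s))$. A strategy is *positional* if it chooses one fixed action at each product state. For Rabin conditions, some positional strategy maximizes the acceptance probability among all strategies (see [13]).

Every finite-memory strategy induces a Markov chain. We write $P(C)$ for the probability that the word emitted by a Markov chain $C$ is accepted.

### 4.2 Strategies Against Several Rewards

**Definition 5 (Channels).** A *channel* consists of a reward $r:\Delta\to\mathbb R$ and a discount $\lambda:\Delta\to[0,1)$. Its *return* on a run $e_0e_1\cdots$ is

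$$\sum_{t\ge0}r(e_t)\prod_{s<t}\lambda(e_s).$$

A *$d$-channel scheme* $f$ is a list of $d$ channels. We write $\mathbf V_f(C)\in\mathbb R^d$ for their expected returns, or *values*, on $C$. The *total value* $V_f(C)$ is the sum of these values.

One channel is the variable-discounted sum of [13]. Replacing $r$ by $ar+b(1-\lambda)$ multiplies the return by $a$ and adds $b$. Hence every affine function of $\mathbf V_f$ is the total value of a $d$-channel scheme.

For a finite walk $w$, we write $r(w)$ for its discounted reward and $\lambda(w)$ for the product of its discounts.

## 5 Memoryless Translations with Several Channels

### 5.1 Memoryless Translation

**Definition 6.** A *$d$-channel translation with error $\eta$* for $\mathcal A$ is a sequence $(f_n)$ of $d$-channel schemes such that

$$\limsup_{n\to\infty}|V_{f_n}(C)-P(C)|\le\eta\qquad\text{for every Markov chain }C.$$

It is *exact* if $\eta=0$.

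The index $n$ plays the role of the hyperparameters. We impose no bound on the rewards and no regularity on their dependence on $n$.

**Theorem 2.** *For every automaton $\mathcal A$ and every $d\ge1$, the following are equivalent.*

- **(a)** *$\chi(\mathcal A)\le d$.*
- **(b)** *$\mathcal A$ has an exact $d$-channel translation.*
- **(c)** *For every MDP there is a $d$-channel scheme such that every positional strategy that maximizes the total value among positional strategies also maximizes the acceptance probability among them.*
- **(d)** *There are $d$-channel schemes $f_n$ and asymmetric Borel relations $\succ_n$ on $\mathbb R^d$ such that, whenever $P(C)>P(C')$, we have $\mathbf V_{f_n}(C)\succ_n\mathbf V_{f_n}(C')$ for all sufficiently large $n$.*

Condition (d) allows nonlinear scalarizations, lexicographic orders, and comparisons based on constraints. We first prove that (a) implies the other three. The construction is a form of the priority discounting of [1, 9, 11].

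**Lemma 3.** *For each priority function there is a family of channels, indexed by $\varepsilon\in(0,1)$, whose value on every Markov chain tends to the expectation of that function as $\varepsilon\to0$.*

*Proof.* Let the function be $g(\max E)$, and list the transitions as $e^1>e^2>\cdots$. Put

$$\lambda(e^i)=1-\varepsilon^i,\qquad r(e^i)=\varepsilon^ig(e^i).$$

The return of a run is the expected payment when each occurrence of $e^i$ stops the run with probability $\varepsilon^i$ and then pays $g(e^i)$.

On almost every run of a Markov chain, the largest transition $e^\ell$ that occurs infinitely often has positive limiting frequency. Fix such a run and consider its first $\lceil\varepsilon^{-\ell-1/2}\rceil$ steps. Larger transitions occur finitely often, so they stop the run with probability $O(\varepsilon)$. Smaller transitions stop it during these steps with probability $O(\varepsilon^{1/2})$. The occurrences of $e^\ell$ make the probability of surviving these steps at most $\exp(-\Omega(\varepsilon^{-1/2}))$. The return thus tends to $g(e^\ell)$, and bounded convergence applies. □

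Lemmas 1 and 3 give (a)⇒(b). An MDP has finitely many positional strategies, so (b)⇒(c). Comparing coordinate sums gives (b)⇒(d).

*Example 2.* For Example 1, the following pairs $(r,\lambda)$ give an exact translation as $\varepsilon\to0$, by the same argument.

| | $\mathsf r_1$ | $\mathsf r_2$ | $\mathsf o$ |
|---|---|---|---|
| channel 1 | $(0,\,1-\varepsilon)$ | $(\varepsilon^2,\,1-\varepsilon^2)$ | $(\varepsilon^2,\,1-\varepsilon^2)$ |
| channel 2 | $(\varepsilon^2,\,1-\varepsilon^2)$ | $(0,\,1-\varepsilon)$ | $(0,\,1-\varepsilon^3)$ |

Both $\mathsf r_1^\omega$ and $\mathsf r_2^\omega$ have total value 1. Choosing between the two letters by a fair coin at every step has total value $O(\varepsilon)$. This is how two channels escape the convexity argument of [13].

### 5.2 The Lower Bound

**Definition 7 (Flower Chains).** Let $v$ be a nonempty word leading to a state $q$, let $w_1,\dots,w_N$ be nonempty closed walks at $q$, and let $x\in\mathbb N^N\setminus\{0\}$, where $0\in\mathbb N$. The *flower chain* with these data emits $v$ and then the words of independently drawn walks. It draws $w_i$ with probability proportional to $x_i$.

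Almost surely, the eventual set of this chain consists of the transitions of the $w_i$ with $x_i>0$. Conditioning on the first walk drawn shows that a channel has value

$$r(v)+\lambda(v)\frac{\sum_ix_i\,r(w_i)}{\sum_ix_i\,(1-\lambda(w_i))}=\frac{\rho\cdot x}{c\cdot x}, \tag{3}$$

where $c(i)=1-\lambda(w_i)>0$ and $\rho(i)=r(v)c(i)+\lambda(v)r(w_i)$.

The next lemma is the core of the proof. It replaces a limit of $d$ such ratios by $d$ priority functions, without increasing the error.

**Lemma 4 (Rounding).** *Let $\beta$ be a real function on the nonempty subsets of $\{1,\dots,N\}$, let $\eta\ge0$, and let*

$$F_n(x)=\sum_{j=1}^d\frac{\rho_{n,j}\cdot x}{c_{n,j}\cdot x},\qquad\rho_{n,j}\in\mathbb R^N,\quad c_{n,j}\in(0,\infty)^N.$$

*Suppose that $\limsup_n|F_n(x)-\beta(\operatorname{supp}x)|\le\eta$ for every $x\in\mathbb N^N\setminus\{0\}$. Then there are linear orders $\prec_j$ and real functions $g_j$ on $\{1,\dots,N\}$ such that*

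$$\Big|\sum_{j=1}^dg_j(\max\nolimits_{\prec_j}J)-\beta(J)\Big|\le\eta\qquad\text{for all }J\ne\emptyset.$$

*Moreover, $i\prec_ji'$ whenever $i<i'$ and $c_{n,j}(i)/c_{n,j}(i')$ is bounded in $n$.*

*Proof.* Pass to a subsequence on which every ratio $c_{n,j}(i)/c_{n,j}(i')$ has a limit $\kappa_j(i,i')\in[0,\infty]$. The relation $\kappa_j(i,i')<\infty$ is a total preorder. Break its ties by the usual order of the indices to obtain $\prec_j$. This gives the last assertion. Note that $i\prec_ji'$ implies that either $\kappa_j(i,i')=0$, or $\kappa_j(i,i')<\infty$ and $i<i'$.

Fix $J\ne\emptyset$, set the variables outside $J$ to zero, and put $m_j=\max_{\prec_j}J$.

*Step 1: the limit is a rational function.* Write $F_n=G_n/H_n$, where

$$H_n(z)=\prod_{j=1}^d\frac{c_{n,j}\cdot z}{c_{n,j}(m_j)}.$$

Both $G_n$ and $H_n$ are polynomials of degree at most $d$. The coefficients of $H_n$ converge to those of a polynomial $H$ that is positive at all positive points. By hypothesis, $G_n=F_nH_n$ is bounded in $n$ at each point of $\{1,\dots,d+1\}^J$. By interpolation, its coefficients are bounded. Passing to a further subsequence, the same for all $J$, we may assume that $G_n\to G$ coefficientwise. Then

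$$|G(x)/H(x)-\beta(J)|\le\eta\qquad\text{for all }x\in\{1,2,\dots\}^J. \tag{4}$$

*Step 2: averaging over a torus.* For an integer $\tau\ge2$, put $t_i=\tau^{(d+1)^i}$ and

$$\mathbb T_\tau=\{z\in\mathbb C^J:|z_i|=t_i\text{ for all }i\in J\},$$

equipped with the uniform measure. Let $\tau$ be so large that $\kappa_j(i,m_j)\,t_i/t_{m_j}<1/(2N)$ for all $j$ and all $i\in J\setminus\{m_j\}$. This holds for all sufficiently large $\tau$, by the property of $\prec_j$ noted above.

Consider one summand of $F_n$ and drop the indices $n,j$. With $y_i=z_i/z_m$,

$$\frac{\rho\cdot z}{c\cdot z}=\frac{\rho(m)+\sum_{i\ne m}\rho(i)y_i}{c(m)}\cdot\frac1{1+h},\qquad h=\sum_{i\ne m}\frac{c(i)}{c(m)}\,y_i.$$

For large $n$ we have $|h|\le1/2$ on $\mathbb T_\tau$, so the geometric series for $1/(1+h)$ converges uniformly there. The $y_i$ are independent and uniform on circles around 0, so every nonconstant monomial in them has mean zero. The mean of the summand is therefore exactly $\rho(m)/c(m)$.

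Define $g_{n,j}(i)=\rho_{n,j}(i)/c_{n,j}(i)$, which depends on neither $J$ nor $\tau$. The bound on $h$ also keeps $H_n$ uniformly away from zero on $\mathbb T_\tau$, so $F_n\to G/H$ uniformly there. Hence the limit

$$\tilde\beta(J)=\lim_{n\to\infty}\sum_{j=1}^dg_{n,j}(m_j) \tag{5}$$

exists. It equals the mean of $G/H$ on $\mathbb T_\tau$ for every sufficiently large $\tau$.

*Step 3: letting the torus grow.* Distinct monomials of degree at most $d$ have moduli on $\mathbb T_\tau$ that are distinct integer powers of $\tau$. Unless $G=0$, it follows that

$$G(z)/H(z)=a\,z^u\,(1+O(1/\tau))\qquad\text{uniformly on }\mathbb T_\tau,$$

where $az^u$ is the ratio of the leading terms. If $u\ne0$, then $|z^u|=\tau^s$ for an integer $s\ne0$. Applying (4) at the point $(t_i)_{i\in J}\in\mathbb T_\tau$ excludes $s>0$.

In every case, then, $G/H$ tends uniformly on $\mathbb T_\tau$ to a constant as $\tau\to\infty$. By (4), this constant is within $\eta$ of $\beta(J)$. By Step 2, it equals $\tilde\beta(J)$.

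Finally, the functions $J\mapsto\sum_jg_j(\max_{\prec_j}J)$ form a finite-dimensional linear space, which is closed. By (5), this space contains $\tilde\beta$. □

We now choose the chains on which schemes will be tested. Let $\mathcal S$ be a family of eventual sets in one strongly connected component of $\mathcal A$. For each $D\in\mathcal S$, fix a state $q_D$ of $D$ and a word $v_D$ leading to it. We require all $v_D$ to begin with the same two letters, which is possible within one component. For each eventual set $E\supseteq D$, fix a closed walk at $q_D$ whose set of transitions is $E$. The *test chains* of $\mathcal S$ are the flower chains given by $v_D$ and these walks, for all $D\in\mathcal S$ and all weight vectors $x$.

**Lemma 5.** *Suppose that, for every finite set $\mathcal T$ of test chains and every $\theta>0$, some $d$-channel scheme $f$ satisfies $|V_f-P|\le\theta$ on $\mathcal T$. Then the members of the spectrum that lie in $\mathcal S$ are covered by $d$ cross-free families.*

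*Proof.* There are countably many test chains, so some sequence $(f_n)$ satisfies $V_{f_n}\to P$ on all of them. Let $\lambda_{n,j}$ be the discount of the $j$th channel of $f_n$. After passing to a subsequence, there are fixed linear orders $<_j$ on $\Delta$ along which $1-\lambda_{n,j}$ is nondecreasing for every $n$.

Call $D$ *$j$-saturated* if no eventual set that strictly contains $D$ has the same $<_j$-maximum as $D$. Two $j$-saturated sets cannot cross, because their union would strictly contain both and have the same maximum as one of them. It remains to show that $\mu(D)=0$ if $D\in\mathcal S$ is $j$-saturated for no $j$.

List the eventual sets containing $D$ as $E_1,\dots,E_N$, with $E_N=D$, and let $w_1,\dots,w_N$ be their walks. For each $j$, choose $i_j<N$ such that $E_{i_j}$ and $D$ have the same $<_j$-maximum $e_j$. Then

$$1-\lambda_{n,j}(w_{i_j})\le|w_{i_j}|\,(1-\lambda_{n,j}(e_j))\le|w_{i_j}|\,(1-\lambda_{n,j}(w_N)).$$

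By (3) and Lemma 4 with $\eta=0$, there are functions $g_j$ and orders with $i_j\prec_jN$ such that

$$\alpha\Big(\bigcup_{i\in J}E_i\Big)=\sum_{j=1}^dg_j(\max\nolimits_{\prec_j}J)\qquad\text{for all }J\ne\emptyset.$$

Multiply by $(-1)^{|J|-1}$ and sum over all $J$ that contain $N$. On the right, adding or removing $i_j$ does not change $\max_{\prec_j}J$, so the terms cancel in pairs.

On the left, substitute (1). The coefficient of $\mu(D')$ is zero unless $D'\supseteq D$. In that case it is the sum of $(-1)^{|I|}$ over all $I\subseteq\{i<N:E_i\subseteq D'\}$, which is 1 for $D'=D$ and 0 otherwise. Thus $\mu(D)=0$. □

Conditions (c) and (d) concern only comparisons. We turn them into numerical approximations by means of lotteries, as in expected utility theory. The argument for (d) is a limiting version of Harsanyi's aggregation theorem [14].

Fix $\mathcal T$ and $\theta\in(0,1)$. Each test chain is either accepting ($P=1$) or rejecting ($P=0$). We may assume that $\mathcal T$ contains both kinds, because constants are total values. A *lottery* is a chain that emits the two common letters and continues as a randomly chosen member of $\mathcal T$. Both $P$ and all channel values are linear in its probabilities.

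For each $C\in\mathcal T$, each accepting $C^+\in\mathcal T$, and each rejecting $C^-\in\mathcal T$, form a *question* with two options. The first is $C$. The second is the lottery

$$(1-\theta)C^++\theta C^-\ \text{ if }C\text{ is accepting},\qquad\theta C^++(1-\theta)C^-\ \text{ otherwise}.$$

The *better* option is the one with larger $P$. The *quiz* is the MDP that emits the first common letter, moves to a uniformly chosen question, emits the second letter, and lets the agent choose an option.

**Lemma 6.** *Let $U:\mathcal T\to\mathbb R$ be nonconstant, and extend it linearly to lotteries. If $U$ weakly prefers the better option in every question, then some affine function of $U$ is within $\theta$ of $P$ on $\mathcal T$.*

*Proof.* Choose an accepting $C^+$ with the largest value $u^+$, and a rejecting $C^-$ with the smallest value $u^-$. The questions with this pair give

$$u^+-\theta(u^+-u^-)\le U(C)\le u^+\quad\text{for accepting }C,$$
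$$u^-\le U(C)\le u^-+\theta(u^+-u^-)\quad\text{for rejecting }C.$$

These inequalities force $u^+\ge u^-$, and equality would make $U$ constant. Take $(U-u^-)/(u^+-u^-)$. □

*Proof of Theorem 2.* It remains to derive (a) from (c) and from (d). Crossing sets lie in the same component, so it suffices to verify the hypothesis of Lemma 5 for each component.

Assume (c), and take the scheme for the quiz. The total value of a strategy is the average of the total values of the options it chooses, and likewise for $P$. Since every maximizer is optimal, the better option has strictly larger total value in every question. Lemma 6 gives the required approximation.

Assume (d). Identify lotteries with points of the simplex in $\mathbb R^{\mathcal T}$, and let $p=(P(C))_{C\in\mathcal T}$. Let $W_n\subseteq\mathbb R^{\mathcal T}$ be spanned by the all-one vector and the $d$ vectors of channel values of $f_n$. Every element of $W_n$ is the vector of total values of a $d$-channel scheme. Let $u_n$ be the component of $p$ orthogonal to $W_n$. It suffices to show that $u_n\to0$.

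Otherwise, a subsequence converges to some $u\ne0$. The coordinates of $u$ sum to zero, and $p\cdot u=\|u\|^2>0$. Let $x_0$ be the uniform lottery, and take $s>0$ so small that $x_0\pm su$ are interior points of the simplex. Inside the simplex, choose a small ball $B$ around $x_0+su$ and a ball $B'$ of twice the radius around $x_0-su$, such that $P>P(x_0)$ on $B$ and $P<P(x_0)$ on $B'$. Put

$$X_n=\{x\in B:\mathbf V_{f_n}(x)\succ_n\mathbf V_{f_n}(x_0)\},\qquad Y_n=\{x\in B':\mathbf V_{f_n}(x_0)\succ_n\mathbf V_{f_n}(x)\}.$$

These are Borel sets. By (d) and bounded convergence, the volumes of $B\setminus X_n$ and $B'\setminus Y_n$ tend to zero. For large $n$ in the subsequence we have $B-2su_n\subseteq B'$, so some $x\in X_n$ satisfies $x-2su_n\in Y_n$. These two lotteries have the same value vector, since $u_n\perp W_n$. This contradicts the asymmetry of $\succ_n$. □

*Remark 2.* The lower bound also holds if some channels are replaced by payoffs whose expectations on Markov chains are pointwise limits of channel values. The last proof uses only linearity in lotteries to approximate $P$ on $\mathcal T$, and such payoffs can then be approximated by channels on the finite set $\mathcal T$. This covers average reward, through the channels $(\varepsilon r,1-\varepsilon)$. It also covers limit superior and limit inferior, which are priority functions.

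### 5.3 History-Dependent Strategies

Condition (c) restricts the search to positional strategies. Without a restriction, no number of channels overcomes the impossibility result. The proof uses the familiar effect that the most patient channel dominates after a long history [8, 19].

**Theorem 3.** *Suppose that for every MDP there is a scheme, with any finite number of channels, such that every strategy that maximizes the total value among all strategies also maximizes the acceptance probability. Then $\chi(\mathcal A)=1$.*

*Proof.* Suppose that two members $D,D'$ of the spectrum cross. Let $q$ be a common state, and let $K$ be the maximal eventual set containing both. Choose a nonempty word $v$ leading to $q$ and a closed walk $w$ at $q$ of length at least two. Form test chains for $\{D,D'\}$ with base state $q$ and prefix $vw$, and fix $\mathcal T$ and $\theta$. By Lemma 5, we reach a contradiction if one channel approximates $P$ within $\theta$ on $\mathcal T$.

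Consider the MDP that emits $v$ and then follows uniformly random transitions of $K$. At each visit to $q$ after $v$, it moves with probability $1/2$ to the quiz for $\mathcal T$, built from the test chains with $v$ deleted. A run contains at most one decision. The scheme for this MDP must therefore strictly prefer the better option after every history of positive probability that ends in a question.

We will use only histories that cover $K$. We may thus discard the channels whose discount vanishes on $v$ or on a transition of $K$. Call two remaining channels equivalent if they discount every closed walk at $q$ equally.

Let $(r,\lambda)$ and $(r',\lambda')$ be equivalent. For a walk $y$ in $K$ from $q$ to $q'$, the ratio $\lambda'(y)/\lambda(y)$ depends only on $q'$, as one sees by appending a fixed walk back to $q$. Multiply $r'$ by this ratio on the transitions leaving $q'$, for each $q'$. With discount $\lambda$, the resulting channel has the same returns as $(r',\lambda')$ on runs from $q$ inside $K$.

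For each equivalence class $j$, let $U_j$ be the sum of the values of its channels from $q$, each weighted by its discount on $v$. By the previous paragraph, $U_j$ is an affine function of the value of a single channel on $\mathcal T$.

Choose a closed walk $y$ at $q$ that covers $K$ and on which the classes have distinct discounts $\Lambda_j>0$. To find one, concatenate positive powers of a covering walk and of one distinguishing walk for each pair of classes. The exponents need only avoid finitely many hyperplanes.

After the history $vy^m$, the options of the quiz are compared by $\sum_j\Lambda_j^mU_j$. The preferences are strict, so some $U_j$ is nonconstant on $\mathcal T$. Among the nonconstant ones, take the one with the largest $\Lambda_j$. Letting $m\to\infty$ shows that it weakly prefers the better option in every question. Lemma 6 gives the required channel. □

### 5.4 Trading Channels for Memory

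Adding deterministic memory replaces an automaton by a larger one for the same language. Let $m_k(d)$ be the least number of states of an automaton that recognizes the language of $\mathcal R_k$ and has an exact $d$-channel translation.

**Theorem 4.** *Let $b$ and $h$ be positive integers with $b\le k$.*

1. *If $d<T_{b+1}$, then $m_k(d)\ge k!/(b!\,b^{k-b})$.*
2. *If $d\ge(2h+1)^{\lceil k/h\rceil-1}$, then every Rabin automaton with $k$ pairs has an equivalent automaton with at most $h^k$ times as many states and an exact $d$-channel translation.*

*Consequently, for $d=2^{o(k)}$,*

$$\log m_k(d)=(1+o(1))\,k\log\frac{k}{\log 2d}.$$

For $d=1$, the first part is the known factorial bound for parity automata. Its proof starts from the nested components used for that bound [6, 17].

*Proof.* 1. Let $\mathcal B$ recognize the language, have $m$ states, and satisfy $\chi(\mathcal B)\le d$. Whether an eventual set of $\mathcal B$ is accepting depends only on its letters.

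For a nonempty set $X$ of letters, an *$X$-component* is a nonempty set of states that is closed and strongly connected under the letters of $X$. Every nonempty set closed under $X$ contains an $X$-component. Each state of an $X$-component lies on an eventual set whose set of letters is exactly $X$.

Given a permutation $\pi$ of $\{1,\dots,k\}$, start with $\{\mathsf o\}$ and add the letters

$$\mathsf g_{\pi(1)},\ \mathsf r_{\pi(1)},\ \mathsf g_{\pi(2)},\ \mathsf r_{\pi(2)},\ \dots$$

one at a time. Choose nested components for these letter sets, beginning with the largest. Let $q_\pi$ be a state of the smallest component. Some state $q$ equals $q_\pi$ for at least $k!/m$ permutations.

Arrange these permutations in their tree of prefixes. If every node has at most $b$ children, then the number of leaves is at most $\prod_{i=1}^k\min(b,i)=b!\,b^{k-b}$, which proves the bound.

Otherwise, some node has children $i_1,\dots,i_{b+1}$. Let $X$ consist of $\mathsf o$ and both letters of each index in that node's prefix. Assign to the letters of $\mathcal R_{b+1}$ eventual sets of $\mathcal B$ through $q$ with the following letter sets:

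$$\mathsf o\mapsto X,\qquad\mathsf g_l\mapsto X\cup\{\mathsf g_{i_l}\},\qquad\mathsf r_l\mapsto X\cup\{\mathsf g_{i_l},\mathsf r_{i_l}\}.$$

A nonempty set $Y$ of letters is accepting in $\mathcal R_{b+1}$ exactly when the union of the assigned eventual sets is accepting in $\mathcal B$. A priority function of this union is a priority function of $Y$: order the letters by the maxima of their assigned sets. Lemma 1 and Theorem 1 give $T_{b+1}\le d$, a contradiction.

2. An index appearance record turns $s$ Rabin pairs into a transition-based parity condition with at most $2s+1$ priorities, using a deterministic memory of $s!$ states [15]. Split the pairs into $\lceil k/h\rceil$ groups of size at most $h$, and keep one record per group. Together, the records have at most $h^k$ states. Acceptance is the disjunction of their parity conditions, so Lemma 2 applies with $\ell=2h+1$.

For the last claim, put $x=k/\log2d$, which tends to infinity. The largest $b$ with $T_b\le d$ is $O(\log2d)$, so part 1 gives $m_k(d)\ge k!/b^k\ge\Omega(x)^k$. In part 2, take $h=\lceil4x\log x\rceil$. For $d=1$ the hypothesis holds because $h\ge k$. For $d\ge2$ and large $x$, it holds because

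$$(k/h)\log(2h+1)\le\tfrac12\log2d\le\log d.$$

Thus $m_k(d)\le O(x\log x)^k$. □

In particular, polynomially many channels still require $k^{(1-o(1))k}$ states.

### 5.5 Trading Channels for Accuracy

**Theorem 5.** *There are constants $c_1,c_2>0$ such that the following holds for all sufficiently large $k$ and all $\eta\in[2^{-k},1/3]$. Every Rabin automaton with $k$ pairs has a translation with error $\eta$ and at most $2^{c_2\sqrt{k\log(1/\eta)}}$ channels. Every translation of $\mathcal R_k$ with error $\eta$ has at least $2^{c_1\sqrt{k\log(1/\eta)}}$ channels.*

Lemma 4 reduces this to a problem of approximate inclusion–exclusion [16]. We use the following result [4, 23]: for $0<\eta\le1/3$, the least degree of a real polynomial within $\eta$ of the OR function on $\{0,1\}^k$ is

$$\Theta\big(\min\{k,\sqrt{k\log(1/\eta)}\}\big). \tag{6}$$

We pass between degree and number of monomials by standard methods: random restrictions (see [7]), coefficient bounds for symmetric polynomials (see [21]), and sampling [2].

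*Proof.* For the lower bound, apply Lemma 4 to the flower chains of $\mathcal R_k$ whose walks are the single letters. A $d$-channel translation yields a sum of $d$ priority functions that is within $\eta$ of $\alpha$.

Restrict attention to sets $E$ that contain $\mathsf o$ and every $\mathsf g_i$, and put $y_i=[\mathsf r_i\notin E]$. Then $\alpha$ is the OR of the $y_i$. Each indicator $[E\subseteq X]$ is zero or a monomial in the $y_i$, and a chain of sets contributes at most $k+1$ distinct monomials. We obtain an $\eta$-approximation of OR with at most $d(k+1)$ monomials.

Keep a uniformly random set of $\lfloor k/2\rfloor$ variables and set the others to zero. A monomial of degree $t$ survives with probability at most $2^{-t}$. For some choice, therefore, no monomial of degree greater than $\log(d(k+1))$ survives. By (6), $\log(d(k+1))=\Omega(\sqrt{k\log(1/\eta)})$, and the lower bound follows.

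For the upper bound, take a multilinear polynomial $\varphi$ of degree $t=O(\sqrt{k\log(1/\eta)})$ that is within $\eta/2$ of OR. After averaging over permutations of the variables, it is symmetric. By multilinearity, $|\varphi|\le2$ on $[0,1]^k$. By symmetry, its absolute coefficients have the same sum as those of the univariate polynomial $\varphi(s,\dots,s)$. Lagrange interpolation at $0,1/t,\dots,1$ bounds this sum by

$$2\sum_{i=0}^t\frac{(2t)^t}{i!\,(t-i)!}\le2(4e)^t.$$

Substitute (2) for the $i$th variable. The result is a function $\sum_Xa_X[E\subseteq X]$ within $\eta/2$ of $\alpha$, with $W=\sum_X|a_X|\le2(8e)^t$.

Draw $d$ sets independently, choosing $X$ with probability $|a_X|/W$, and average the functions $W\operatorname{sign}(a_X)[E\subseteq X]$. By Hoeffding's inequality, this average deviates from its mean by more than $\eta/2$ at a given $E$ with probability at most $2\exp(-d\eta^2/(8W^2))$. All these functions depend only on which of the sets $R_i$ and $G_i$ meet $E$, so there are at most $4^k$ cases.

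Some choice with $d=O(kW^2/\eta^2)$ is therefore within $\eta$ of $\alpha$ everywhere. Since $\log(1/\eta)\le k$, this number is $2^{O(\sqrt{k\log(1/\eta)})}$. Each term is a priority function, and Lemma 3 completes the proof. □

## 6 Conclusion

Hahn et al. [13] identified closure under union as the property that a memoryless translation with a convex aggregator requires. For discounted rewards, this property is the first level of a hierarchy. Every deterministic automaton has a memoryless translation with finitely many channels, and the crossings in its spectrum determine exactly how many. Two Rabin pairs need at most three channels. For many pairs, the worst-case cost is exponential, and it remains superpolynomial if one accepts a constant error or adds $2^{O(k)}$ states of deterministic memory.

The lower bounds concern deterministic automata and criteria based on expected returns from the initial state. They do not apply when the agent resolves nondeterminism: there, $k+1$ copies of a Rabin automaton, a sink, and one reward suffice [10, 12]. Theorems 2 and 4 show how much that choice saves. The upper bound supplies values that can be estimated by ordinary policy evaluation, but it does not supply an efficient search among positional strategies. Closing the logarithmic gap between our two bounds on $m_k(d)^{1/k}$ remains open.
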